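# A Sharp Threshold for Distributed Sparse Recovery From Gaussian Measurements With a Mismatched Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract—**An inverse-free neurodynamic network uses its measurement matrix only through products with the matrix blocks and their transposes. In hardware, these two products come from separate components that do not agree exactly. We determine what such networks can recover when the matrix and the mismatch are Gaussian, the block sizes and the sparsity are proportional to the signal length $n$, and time is counted in rounds of products. The answer depends on one explicit number $\Lambda$. If $\Lambda$ stays below 1, a distributed discrete-time network recovers any fixed sparse signal, with high probability, at a dimension-free geometric rate down to an error exponentially small in $n$. If $\Lambda$ stays above 1 and every block has a fixed nonzero mismatch, every algorithm needs $\Omega(n)$ rounds to reach even a small constant error on all such signals, whatever its computation and communication. Under uniform correlation $\rho<1$ between the two copies, fast recovery therefore needs exactly $1/\rho^2$ times as many measurements as in the limit $\rho\to1$.

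**Index Terms—**Distributed computation, neurodynamic approach, sparse recovery, mismatched transpose, phase transition, lower bound.

## I. INTRODUCTION

Many sensing devices must reconstruct a signal $x\in\mathbb R^n$ from $m<n$ linear measurements $b=Ax$. For sparse signals, the ideal model is

$$\min\|x\|_0,\quad\text{s.t. } Ax=b, \tag{1}$$

and its usual convex substitute is Basis Pursuit (BP) [2]:

$$\min\|x\|_1,\quad\text{s.t. } Ax=b. \tag{2}$$

Neurodynamic approaches solve these problems with recurrent networks intended for parallel hardware. Liu and Wang [3] used projection networks, and Feng et al. [4] used Lagrange programming networks. Zhao, Liao, Zhou and He [1] distributed (2) over an arbitrary block partition of $A$. Their network, DCPNA-B, needs no matrix inverse: node $(i,j)$ only multiplies vectors by $A_{ij}$ and $A_{ij}^T$. They proposed directed graphs, and nonconvex models that need fewer measurements, as next steps.

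Their convergence proof relies on the second product being the exact transpose of the first. A circuit with two separately programmed arrays does not have this property, and the same difficulty is familiar in tomography [5]. Chouzenoux et al. [6] and Lorenz and Schneppe [7] proved convergence under mismatch when quadratic regularization or strong convexity compensates for it. These results give no recovery threshold. Work on matrix uncertainty [8], [9] treats a different situation, in which the forward product is also wrong and an error floor remains.

With an exact transpose, approximate message passing (AMP) [10], [11] has a phase transition governed by a scalar minimax risk [12]. Its finite-sample analysis covers about $\log n/\log\log n$ iterations in general [13], and polynomially many for sparse regression by soft thresholding [14]. Celentano, Montanari and Wu [15] and Montanari and Wu [16] proved that AMP is optimal among Lipschitz first-order methods with a *fixed* number of iterations. For unrestricted algorithms, lower bounds on matrix-vector products are known for eigenvectors [17] and ill-conditioned least squares [18].

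To our knowledge, these works leave open what an arbitrary inverse-free network can recover in a growing number of rounds, and what a mismatched transpose costs. There are two difficulties. A lower bound must cover all update rules for a number of rounds proportional to $n$. A matching algorithm must reach high accuracy on signals of arbitrary dynamic range, without a convex objective.

Suppose that row block $i$ has $m_i$ rows, column block $j$ has $n_j$ columns and a fraction at most $\gamma_j$ of nonzero signal entries, and the two copies of block $(i,j)$ have correlation $\rho_{ij}$. Define

$$\mu_j=\sum_i m_i\rho_{ij}^2,\qquad \Lambda=\sum_j\frac{n_jM(\gamma_j)}{\mu_j}, \tag{3}$$

where $M$ is the minimax risk in Definition 1. In the proportional Gaussian model of Section III, our contributions are as follows.

- For $\Lambda<1$, we give a distributed network whose error after $k\le cn$ rounds is at most $\theta^k$, for any fixed $\theta\in(\sqrt\Lambda,1)$. This holds with high probability for each sparse signal in the unit ball (Theorem 1).
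- For $\Lambda>1$, we prove that every algorithm needs at least $cn/\log(2/\sigma)$ rounds to reach a small constant error, provided that $\sigma=\min_{i,j}(1-\rho_{ij}^2)^{1/2}$ is positive (Theorems 2 and 3). For fixed $\sigma$, the complexity thus jumps from dimension-free to linear at $\Lambda=1$.
- The lower bound remains $\Omega(n/\log n)$ when the mismatch is polynomially small. Hence no nonconvex penalty moves the threshold for fast inverse-free networks, even with a transpose accurate to polynomial precision.

Section II gives preliminaries, and Section III formulates the problem. Section IV presents the network and proves both sides of the threshold. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a subspace $V$, $P_V$ is the orthogonal projector and $P_V^\perp=I-P_V$. Scalar functions act entrywise. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. Positive constants $c,C$ may change between lines and never depend on $n$.

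### B. Minimax Risk

Let $g\sim N(0,1)$, and let $\psi$ be smooth and compactly supported. The denoiser $\eta(y)=y-\psi(y)$ has risk

$$r_\psi(\xi)=\mathbb E\,(g-\psi(\xi+g))^2=\mathbb E\,[1-2\psi'+\psi^2](\xi+g), \tag{4}$$

where the second equality is Stein's identity [19]. The function $r_\psi$ is continuous and tends to 1 at infinity.

*Definition 1:* For $0<\gamma\le1$,

$$M(\gamma)=\inf_\psi\Big\{(1-\gamma)r_\psi(0)+\gamma\sup_\xi r_\psi(\xi)\Big\}.$$

For $\xi\sim P$ independent of $g$, write $\operatorname{mmse}(P)=\mathbb E\operatorname{Var}(\xi\mid\xi+g)$. The next lemma identifies $M$ with the classical sparse minimax risk, which satisfies $M(\gamma)\sim2\gamma\log(1/\gamma)$ as $\gamma\to0$ [12], [20].

*Lemma 1:* We have $\gamma\le M(\gamma)\le1$. Moreover, $M(\gamma)$ is the supremum of $\operatorname{mmse}(P)$ over compactly supported $P$ with $P(\{0\})>1-\gamma$.

*Proof:* The two inequalities follow from $\sup r_\psi\ge1$ and from the choice $\psi=0$. By density in $L^2$, $\operatorname{mmse}(P)=\inf_\psi\int r_\psi\,dP$. Hence mmse is concave, and the stated supremum is at most $M(\gamma)$.

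Conversely, the laws on $\mathbb R\cup\{\infty\}$ with mass at least $1-\gamma$ at zero form a compact convex set. The integral $\int r_\psi\,dP$ is continuous and affine in $P$, and convex in $\psi$. The minimax theorem [21] gives a law $(1-a)P_0+a\delta_\infty$ in this set with

$$M(\gamma)=(1-a)\operatorname{mmse}(P_0)+a.$$

Replace $\delta_\infty$ by a Gaussian of large variance. By concavity, the resulting law has mmse at least $M(\gamma)$ minus an arbitrarily small amount.

Finally, truncate this law and move a little mass to zero. The old and new laws then share a component $P_c$ of weight $1-t$, with $t$ arbitrarily small. The new mmse is at least $\operatorname{mmse}(P_c)-t$. Clipping the best estimator of $g$ under $P_c$ to $[-L,L]$ shows that the old mmse is at most

$$\operatorname{mmse}(P_c)+\mathbb E\,g^2\mathbf 1_{|g|>L}+2t(1+L^2).$$

Take $L$ large and then $t$ small. ■

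### C. Probabilistic Tools

We use the following standard facts.

**(F1)** If a Gaussian vector is observed through adaptively chosen linear maps, its conditional law is the one obtained by treating those maps as fixed [11], [22].

**(F2)** A finite sum of conditionally centered Gaussian vectors, whose predictable covariances add up to a deterministic matrix $\Sigma$, has law $N(0,\Sigma)$. This follows by iterating conditional characteristic functions.

**(F3)** With probability at least $1-2e^{-t^2/2}$, an $N\times T$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt T+t$ and, if $N\ge T$, least singular value at least $\sqrt N-\sqrt T-t$ [23].

**(F4)** If $x$ has independent entries in $[-L,L]$ and $f\ge0$ is convex and 1-Lipschitz, then $\mathbb P\{f(x)\le(\mathbb Ef^2)^{1/2}-t\}\le Ce^{-ct^2/L^2}$ [24].

**(F5)** For any event $E$, $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

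## III. SPARSE RECOVERY BASED ON BLOCK PARTITION WITH A MISMATCHED TRANSPOSE

As in [1], partition $A$ into blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$, $i\le p$, $j\le q$. Node $(i,j)$ can multiply by $A_{ij}$ and by an imperfect transpose $B_{ij}^T$.

*Assumption 1:* For independent standard Gaussian matrices $A_{ij}$ and $H_{ij}$,

$$B_{ij}=\rho_{ij}A_{ij}+\sigma_{ij}H_{ij},\qquad \sigma_{ij}=(1-\rho_{ij}^2)^{1/2},$$

where the numbers $\rho_{ij}\in[0,1]$ are known. We write $\sigma=\min_{i,j}\sigma_{ij}$.

A node with $\rho_{ij}=0$ has no usable transpose. Any known nonzero gain multiplying $B_{ij}$ can be divided out.

*Assumption 2:* For a fixed $\alpha>0$, all of $m_i,n_j,\mu_j$ are at least $\alpha n$, and $m\le n/\alpha$. In particular, $p$ and $q$ are bounded.

For fixed $\gamma_j\in(0,1]$, the signal class is

$$\mathcal X=\{x:\ \|x\|\le1,\ \|x_j\|_0\le\gamma_jn_j\text{ for all }j\}.$$

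The signal is chosen independently of the matrices.

*Definition 2:* In one *round*, every node evaluates one product $A_{ij}v$ and one product $B_{ij}^Tu$, on vectors of its choice. A *$k$-round algorithm* receives $b$ and has no other access to the matrices. Its query vectors and its output may be arbitrary measurable functions of $b$, all earlier answers at all nodes, and independent randomness.

For example, one evaluation of the vector field of DCPNA-B is one round.

## IV. DISTRIBUTED NEURODYNAMIC APPROACH AND ITS OPTIMALITY

### A. Distributed Discrete-Time Network

Fix $\Lambda_0$ and $\theta$ with $\Lambda\le\Lambda_0<\theta^2<1$. Let $\varepsilon>0$ be small in terms of $\alpha,\Lambda_0,\theta$, and put $M_j=M(\gamma_j)$.

For each $j$, choose $\psi_j$ within $\varepsilon$ of the infimum defining $M_j$. Also choose a smooth compactly supported $\psi_0$ such that $\eta_0(y)=y-\psi_0(y)$ satisfies

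$$\eta_0(0)=\eta_0'(0)=0,\qquad |\eta_0'|\le1+\varepsilon,\qquad |\eta_0''|\le\varepsilon. \tag{5}$$

To obtain it, take a function satisfying the first three conditions and replace it by $L\eta_0(y/L)$ with $L$ large.

Set $\tau_j^k=(1+\varepsilon)\theta^k/\sqrt{\mu_j}$, $x^0=0$ and $\lambda^0=b$. With independent standard Gaussian vectors $g_j^k$, the network is

$$\begin{cases}
z_j^k=\dfrac{x_j^k}{\tau_j^k}+\dfrac{\sum_i\rho_{ij}B_{ij}^T\lambda_i^k}{\mu_j\tau_j^k}+\left(1-\dfrac{\sum_i\rho_{ij}^2\|\lambda_i^k\|^2}{(\mu_j\tau_j^k)^2}\right)_+^{1/2}g_j^k,\\[3mm]
x_j^{k+1}=\tau_j^k\,\eta(z_j^k),\qquad d_j^k=\sum_\ell\eta'(z_{j\ell}^k),\\[2mm]
\lambda_i^{k+1}=b_i-\sum_jA_{ij}x_j^{k+1}+\Big(\sum_j\rho_{ij}^2d_j^k/\mu_j\Big)\lambda_i^k.
\end{cases} \tag{6}$$

Here $\eta(y)=y-\psi(y)$. Block $j$ uses $\psi=\psi_0$ if

$$S(z_j^k):=\sum_\ell[1-2\psi_0'+\psi_0^2](z_{j\ell}^k)\le n_j(M_j+4\varepsilon), \tag{7}$$

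and uses $\psi=\psi_j$ otherwise.

Every sum across nodes in (6) runs along one block row or one block column. It can be collected and redistributed over spanning trees whenever the row and column graphs are strongly connected. These graphs may be directed and unbalanced. Node $(i,j)$ stores $O(m_i+n_j)$ variables.

The last term of (6) is the Onsager correction of AMP [10], and the use of minimax denoisers follows [12]. The switch (7) is what lets us control the iteration for linearly many rounds. The denoiser $\eta_0$ damps accumulated approximation errors, and the minimax denoisers will be needed only a bounded number of times.

### B. Convergence for $\Lambda<1$

Let $b=Ax^\circ$ and $h^k=x^\circ-x^k$. For the analysis, the network queries $A_{ij}h_j^k$ and then $A_{ij}^T\lambda_i^k$ and $H_{ij}^T\lambda_i^k$, for $k=0,\dots,T-1$, where $T\le\alpha n/2$.

Let $V_j\in\mathbb R^{n_j\times T}$ and $U_i\in\mathbb R^{m_i\times T}$ be obtained by Gram–Schmidt from the vectors $h_j^k$ and $\lambda_i^k$. When a query adds no direction, insert a new one determined by the past. The following is a form of the conditioning method of [11], [14], [22].

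*Lemma 2:* There are independent standard Gaussian matrices $F_{ij}\in\mathbb R^{m_i\times T}$ and $G_{ij},G'_{ij}\in\mathbb R^{n_j\times T}$, also independent of the vectors $g_j^k$, such that

$$\begin{aligned}
A_{ij}V_j&=F_{ij}+U_i(G_{ij}^TV_j-E_{ij}),\\
A_{ij}^TU_i&=G_{ij}+V_j(F_{ij}^TU_i-E_{ij}^T),\qquad H_{ij}^TU_i=G'_{ij},
\end{aligned} \tag{8}$$

where each $E_{ij}$ is marginally a $T\times T$ standard Gaussian matrix.

*Proof:* Drop the block indices, and denote the columns of $V,U$ by $v^k,u^l$. Take $E$ independent of the network, and define the columns

$$F^k=P^\perp_{\operatorname{span}(u^l:\,l<k)}Av^k+\sum_{l<k}E_{lk}u^l,\qquad 
G^l=P^\perp_{\operatorname{span}(v^k:\,k\le l)}A^Tu^l+\sum_{k\le l}E_{lk}v^k.$$

Each entry of $E$ is used once. By (F1), each of these columns, and each $H^Tu^l$, is standard Gaussian conditionally on everything generated before it in all blocks. This proves independence.

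Checking the cases $l<k$ and $l\ge k$ gives $U^TAV=U^TF+G^TV-E$. Also, $AV$ and $F$ agree orthogonally to the range of $U$, and $A^TU$ and $G$ agree orthogonally to the range of $V$. These facts give (8). ■

*Lemma 3:* Fix a smooth compactly supported $\psi$ and $\zeta>0$. There is $c>0$ with the following property. For any fixed $\xi\in\mathbb R^N$ and an $N\times T'$ standard Gaussian matrix $\Gamma$ with $T'\le cN$, with probability at least $1-Ce^{-cN}$, every unit vector $w$ and $y=\xi+\Gamma w$ satisfy

$$\Big|\|\psi(y)-\Gamma w\|^2-\sum_\ell r_\psi(\xi_\ell)\Big|\le\zeta N, \tag{9a}$$

$$\Big|\sum_\ell[1-2\psi'+\psi^2](y_\ell)-\sum_\ell r_\psi(\xi_\ell)\Big|\le\zeta N, \tag{9b}$$

$$\Big\|\Gamma^T(\psi(y)-\Gamma w)+\sum_\ell\eta'(y_\ell)\,w\Big\|\le\zeta N. \tag{9c}$$

The constants do not depend on $\xi$.

*Proof:* Test (9c) against a unit vector $w'$. For fixed $w,w'$, each expression is a sum of independent variables, which are centered by (4) and Gaussian integration by parts. Their subexponential norms are bounded uniformly in $\xi$, because $\psi$ and $\psi'$ are bounded. Bernstein's inequality [23] gives deviation at most $\zeta N/2$, with failure probability at most $2e^{-c_\zeta N}$.

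On $\|\Gamma\|\le2\sqrt N$, the expressions are $CN$-Lipschitz in $(w,w')$. A union bound over a net of size $(C/\zeta)^{2T'}$ finishes the proof. ■

***Theorem 1:*** Suppose that Assumptions 1 and 2 hold and $\Lambda\le\Lambda_0<\theta^2<1$. For sufficiently small $\varepsilon$, there are $c,C>0$ such that, for every fixed $x^\circ\in\mathcal X$, the network (6) satisfies

$$\|x^k-x^\circ\|\le\theta^k\qquad\text{for all }0\le k\le cn$$

with probability at least $1-Ce^{-cn}$. All parameters can be chosen to depend only on $\alpha,\Lambda_0,\theta$ and the $\gamma_j$.

*Proof:* We choose $\varepsilon$, then $\zeta\ll\varepsilon$, then $\kappa\ll\zeta$, and put $T=\lfloor\kappa^2n\rfloor$. In the deterministic estimates below, $C$ may depend on $\varepsilon$ but not on $\zeta$ or $\kappa$. The symbol $o_\varepsilon$ denotes a quantity depending only on $\alpha,\varepsilon$ that tends to zero with $\varepsilon$.

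*Step 1: A high-probability event.* Let $F_i=[F_{i1},\dots,F_{iq}]$ and

$$\Gamma_j=[G_{1j},\dots,G_{pj},G'_{1j},\dots,G'_{pj},g_j^0,\dots,g_j^{T-1}].$$

By (F3), Lemma 3 and union bounds, the following hold except with exponentially small probability:

- $\|F_i^TF_i-m_iI\|\le C\kappa n$, $\|E_{ij}\|\le C\kappa\sqrt n$ and $\|\Gamma_j\|\le2\sqrt n$.
- The rows of $\Gamma_j$ on the support of $x_j^\circ$ form a matrix of norm at most $\sqrt{\gamma_jn_j}+o_\varepsilon\sqrt n$.
- Any set of at most $9\varepsilon n$ rows of $\Gamma_j$ forms a matrix of norm at most $o_\varepsilon\sqrt n$.
- The bounds (9) hold for $\Gamma_j$, both $\psi_0$ and $\psi_j$, and all the deterministic vectors $\xi_j^k=x_j^\circ/\tau_j^k$, $k<T$.

We work on this event. Define $a_j^k=V_j^Th_j^k$, stack these vectors into $a^k$, and set

$$c_i^k=U_i^T\lambda_i^k,\qquad e_i^k=\lambda_i^k-F_ia^k,\qquad \omega_k=\frac{\|e^k\|}{\theta^k\sqrt n}.$$

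We prove by induction, for $k<T$, that

$$\|h^k\|\le\theta^k,\qquad \omega_k\le\sqrt\zeta. \tag{10}$$

At $k=0$ this holds because $\|x^\circ\|\le1$ and the construction in Lemma 2 gives $e^0=0$. Assume (10) up to $k\le T-2$. We omit the index $k$ when no confusion can arise.

*Step 2: The denoiser input.* By (10), $\|\lambda_i\|\le(1+\varepsilon)\theta^k\sqrt{m_i}$ for small $\zeta$. Thus the positive part in (6) is inactive. Substituting (8) into (6) gives

$$z_j=y_j+\Delta_j,\qquad y_j=\xi_j+\Gamma_jw_j.$$

The blocks of $w_j$ corresponding to $G_{ij}$ and $G'_{ij}$ are $\rho_{ij}^2c_i/(\mu_j\tau_j)$ and $\rho_{ij}\sigma_{ij}c_i/(\mu_j\tau_j)$. Its only other nonzero entry is the coefficient of $g_j^k$ in (6), so $\|w_j\|=1$. The remainder is

$$\Delta_j=\frac{V_j}{\mu_j\tau_j}\sum_i\rho_{ij}^2\Big[F_{ij}^Te_i+(F_{ij}^TF_ia-m_ia_j)-E_{ij}^Tc_i\Big].$$

The last two terms contribute at most $C\kappa\sqrt n$. For the first, Cauchy–Schwarz and $\rho_{ij}^4\le\rho_{ij}^2$ give

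$$\Big\|\sum_i\rho_{ij}^2F_{ij}^Te_i\Big\|^2\le\mu_j\sum_i\frac{\|F_{ij}^Te_i\|^2}{m_i}.$$

Divide by $(\mu_j\tau_j)^2\ge\mu_j\theta^{2k}$, sum over $j$, and use $\|F_i\|^2\le(1+C\kappa)m_i$. We obtain

$$\|\Delta\|\le(\omega_k+C\zeta)\sqrt n. \tag{11}$$

*Step 3: The signal error.* Let $D_j$ be the diagonal matrix of secant slopes of the chosen $\eta$ between $y_j$ and $z_j$. Then

$$h_j^{k+1}=\tau_j\big(\psi(y_j)-\Gamma_jw_j-D_j\Delta_j\big). \tag{12}$$

By (9b) and (11), for small $\zeta$,

$$\Big|S(z_j)-\sum_\ell r_{\psi_0}(\xi_{j\ell})\Big|\le\varepsilon n_j. \tag{13}$$

Whichever branch of (7) is taken, it follows that $\sum_\ell r_\psi(\xi_{j\ell})\le n_j(M_j+5\varepsilon)$. Hence (9a), (11) and (12) yield

$$\|h^{k+1}\|\le\theta^k\Big[(1+\varepsilon)\sqrt{\Lambda_0+6\varepsilon/\alpha}+C\sqrt\zeta\Big]\le\theta^{k+1}.$$

*Step 4: Few rounds are exceptional.* Call a round *exceptional* if some block $j$ uses $\psi_j$. For that block, (7) and (13) give

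$$\sum_\ell r_{\psi_0}(\xi_{j\ell})>n_j(M_j+3\varepsilon)\ge n_j(\gamma_j+3\varepsilon).$$

By (5), $r_{\psi_0}(0)\le\varepsilon$. The function $r_{\psi_0}$ is bounded, and for some $L>1$ it is at most $1+\varepsilon$ outside the window $1/L\le|\xi|\le L$. The entries outside this window contribute at most $n_j(\gamma_j+2\varepsilon)$. Therefore at least $n_j/C$ entries of $\xi_j$ lie in the window.

Each entry of $\xi_j$ is multiplied by $1/\theta$ in every round. It stays in the window for at most $1+2\log L/\log(1/\theta)$ rounds. Thus the number of exceptional rounds up to $k$ is at most a constant independent of $k,n,\zeta,\kappa$ and $x^\circ$.

*Step 5: The accumulated error.* Equations (6) and (8) give

$$e_i^{k+1}=U_i\sum_j\Big[G_{ij}^Th_j^{k+1}+\frac{\rho_{ij}^2d_j}{\mu_j}c_i-E_{ij}a_j^{k+1}\Big].$$

The first two terms in the bracket form the $G_{ij}$-block of $\Gamma_j^Th_j^{k+1}+\tau_jd_jw_j$. By (9c) and (12),

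$$\|e^{k+1}\|\le\sum_j\tau_j\big(\|D_j\Gamma_j\|+\sqrt{n_j}\,\|\eta''\|_\infty\big)\|\Delta_j\|+C\zeta\theta^k\sqrt n. \tag{14}$$

In every round, this implies $\omega_{k+1}\le C(\omega_k+\zeta)$.

In a nonexceptional round, all slopes have magnitude at most $1+\varepsilon$. Off the support of $x_j^\circ$, (5) also bounds them by $\varepsilon(|(\Gamma_jw_j)_\ell|+|\Delta_{j\ell}|)$. Since $\|\Gamma_jw_j\|+\|\Delta_j\|\le3\sqrt n$, at most $9\varepsilon n$ of these slopes exceed $\sqrt\varepsilon$. Split the rows into the support, these few rows, and the rest. Step 1 then gives

$$\|D_j\Gamma_j\|+\sqrt{n_j}\,\|\eta_0''\|_\infty\le\sqrt{\gamma_jn_j}+o_\varepsilon\sqrt n.$$

Insert this in (14), and use Cauchy–Schwarz, (11) and $\sum_j\gamma_jn_j/\mu_j\le\Lambda_0$. We get

$$\omega_{k+1}\le\frac{\sqrt{\Lambda_0}+o_\varepsilon}{\theta}\,\omega_k+C\zeta.$$

For small $\varepsilon$, the coefficient is less than 1. Since only boundedly many rounds are exceptional, $\omega_{k+1}\le C\zeta\le\sqrt\zeta$. This closes the induction. ■

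### C. Lower Bound for $\Lambda>1$

The idea is to replace the matrix by a Gaussian channel that observes the signal directly, supplemented by a short string of advice. The channel's signal-to-noise ratio is controlled by the algorithm's current error. Above the threshold, that ratio is too low for the error to decrease further.

Assume $\sigma>0$. We allow the algorithm two stronger kinds of query.

- A *forward query* is a unit vector $v$ in column block $j$, orthogonal to the span $V_j$ of earlier forward queries there. It returns $A_{ij}v$ and $B_{ij}v$ for all $i$.
- A *backward query* is a unit vector $u$ in row block $i$, orthogonal to the span $U_i$ of earlier backward queries there. It returns $B_{ij}^Tu$ for all $j$.

From here on, $V_j$ and $U_i$ denote subspaces. Put $V=\bigoplus_jV_j$. A $k$-round algorithm can be simulated with exactly $T=2pqk+q$ queries, the last $q$ of which place its output $\hat x$ in $V$.

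At any stage, for the true signal $x$, define

$$\bar A_{ij}=A_{ij}P_{V_j}+\rho_{ij}P_{U_i}B_{ij}P_{V_j}^\perp,\qquad e=b-\bar Ax,\qquad h=P_V^\perp x,\qquad D=\|h\|^2.$$

The matrix $\bar A$ is known to the algorithm. Its rows lie in the space $W$ spanned by $V$ and the vectors $(\rho_{ij}B_{ij}^Tu)_j$ from past backward queries. Thus $\dim W\le T$. Let $R_i=\operatorname{blkdiag}(\rho_{i1}I,\dots,\rho_{iq}I)$.

*Lemma 4:* Condition on $x$, $b$ and the past, and suppose that $D>0$.

i) For a backward query $u$ in row block $i$, the new part $P_V^\perp(B_{ij}^Tu)_j$ of the answer has law

$$N\big(\phi R_ih,\ P_V^\perp-R_ihh^TR_i/D\big),\qquad \phi=\langle u,e_i\rangle/D. \tag{15}$$

ii) For a forward query $v$ in column block $j$, put $\chi=\langle v,x\rangle$. Use orthonormal bases of the row blocks adapted to the $U_i$. For a basis vector $u$ in row block $i$, set $s_l=\sigma_{il}$ if $u\in U_i$ and $s_l=1$ otherwise, and let $D_u=\sum_ls_l^2\|h_l\|^2$. The variables $\langle u,(A-\bar A)v\rangle$ are independent, with laws

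$$N\big(\beta\langle u,e\rangle,\ s_j^2-\nu\big),\qquad \beta=\frac{s_j^2\chi}{D_u},\quad \nu=\frac{s_j^4\chi^2}{D_u}. \tag{16}$$

Given also $Av$, the law of $Bv$ does not depend on $x$.

*Proof:* Write $A_{ij}=\rho_{ij}B_{ij}+\sigma_{ij}K_{ij}$, where $K_{ij}=\sigma_{ij}A_{ij}-\rho_{ij}H_{ij}$ is independent of $B_{ij}$. By (F1), we may treat the queries as fixed. The parts they leave unobserved are the independent Gaussian matrices

$$P_{U_i}^\perp A_{ij}P_{V_j}^\perp,\qquad P_{U_i}K_{ij}P_{V_j}^\perp,\qquad P_{U_i}^\perp H_{ij}P_{V_j}^\perp.$$

In the adapted bases, $A-\bar A$ therefore has independent rows with covariances $\operatorname{blkdiag}_l(s_l^2P_{V_l}^\perp)$. Observing $b$ imposes $(A-\bar A)h=e$, which is one linear condition on each row. Gaussian conditioning gives (16).

A row $u\perp U_i$ has conditional mean $\phi h$ and covariance $P_V^\perp-hh^T/D$. Multiplying by $R_i$ and adding the independent contribution of $H$ gives (15).

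Finally, $P_{U_i}B_{ij}v$ is already known, and $P_{U_i}^\perp B_{ij}v$ equals $\rho_{ij}P_{U_i}^\perp A_{ij}v$ plus independent noise. ■

***Theorem 2:*** Suppose that Assumptions 1 and 2 hold and $\sigma>0$. Let $x$ have independent entries, distributed in block $j$ as $\sqrt{n/\mu_j}\,\xi$ with $\xi\sim P_j$. Suppose that the $P_j$ are compactly supported and

$$\sum_j\frac{n_j\operatorname{mmse}(P_j)}{\mu_j}\ge\Lambda_1>1.$$

Then every $k$-round algorithm with $1\le k\le n$ satisfies

$$\mathbb P\{\|\hat x-x\|^2\le n\}\le C\,\frac kn\log\frac{en}{\sigma k},$$

where $C$ depends only on $\alpha$, $\Lambda_1$ and a bound on the supports.

*Proof:* Fix the algorithm's randomness. Write $\Lambda_1=1+4\varepsilon$, and let $L\ge1$ bound the entries of $x$. By enlarging $C$, we may assume that $n$ is large and $T\le n\min\{\alpha/2,\varepsilon/L^2\}$.

Stop the process, before giving the next answer, at the first of these events:

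- **(S1)** $D<(1+\varepsilon)n$ initially, or the submitted forward query would make it so.
- **(S2)** $\|\bar A\|>C_0\sqrt n$ or $\|b\|>C_0n$.
- **(S3)** The submitted backward query would raise the sum of $\phi^2$ over queries in its row block $i$ above $m_i/n$.

Since $\hat x\in V$ at the end, $\|\hat x-x\|^2\le n$ implies that the process stops. We have $\|\bar A\|\le\|A\|+\sum_{i,j}\|B_{ij}\|$. So (F3) gives $\mathbb P(\mathrm{S2})\le Ce^{-cn}$ for a suitable $C_0$.

*Step 1: Event (S3) is unlikely.* Define

$$Z_i=\sum_u\phi_u\,u+\frac{P_{U_i}^\perp e_i}{D},$$

where the sum runs over past backward queries in row block $i$. Note that $P_{U_i}^\perp e_i=P_{U_i}^\perp(Ah)_i$. A backward query moves one component from the second term to the first, and so leaves $Z_i$ unchanged.

A forward query replaces $h$ by $h-\chi v$ and $D$ by $D'=D-\chi^2$. By (16),

$$P_{U_i}^\perp(Av)_i=\frac\chi D\,P_{U_i}^\perp e_i+\sqrt{D'/D}\;P_{U_i}^\perp g,$$

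with $g$ conditionally standard Gaussian. The increment of $Z_i$ is therefore $-\chi(DD')^{-1/2}P_{U_i}^\perp g$. It is centered Gaussian with covariance

$$\Big(\frac1{D'}-\frac1D\Big)P_{U_i}^\perp.$$

Initially, $Z_i=b_i/\|x\|^2$ has covariance $I/\|x\|^2$ given $x$. If (S1) holds initially, set $Z_i=0$. The scalar factors telescope, so the covariances up to the stopping time sum to at most $I/((1+\varepsilon)n)$.

Add one last Gaussian increment that makes the sum exactly this matrix. By (F2) and Jensen's inequality, the exponential moments of the stopped $\|Z_i\|^2$ are at most those of a chi-square variable with $m_i$ degrees of freedom divided by $(1+\varepsilon)n$. At (S3), the pending coefficient is $\phi=\langle u,Z_i\rangle$, so $\|Z_i\|^2>m_i/n$. Chernoff's bound gives $\mathbb P(\mathrm{S3})\le Ce^{-cn}$.

*Step 2: Advice.* We add the following numbers to the record, each rounded toward zero to a multiple of $\sigma^4$:

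- before $b$, the number $\|x\|^2$;
- before a backward answer, $\sqrt n\,\phi$;
- before a forward answer, the at most $p+1$ pairs $(n\beta,n\nu)$ in (16), and all coordinates of $P_Wx$ not yet recorded, in the Gram–Schmidt basis of $W$.

Tildes denote the resulting approximations. In particular, $\|\tilde x-P_Wx\|\le\sigma^4\sqrt T$.

Before stopping, $D_u\ge\sigma^2n$ and $D_u-s_j^2\chi^2\ge\sigma^2n$. Hence

$$|\beta|\le\frac{|\chi|}{\sigma^2n},\qquad \nu\le\frac{\chi^2}{\sigma^2n},\qquad s_j^2-\nu\ge\frac{\sigma^4}{L^2}. \tag{17}$$

Over the answered queries, $\sum\chi^2\le L^2n$ and $\sum\phi^2\le m/n$. The advice thus consists of at most $CT$ integers, whose absolute values sum to at most $Cn/\sigma^6$.

*Step 3: A comparison experiment.* Define a law $\mathbb Q$ with the same prior on $x$ and the same algorithm, but with no matrices.

- The advice integers are drawn independently from $\pi(t)\propto(1+|t|)^{-2}$.
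- The vector $b$ has independent centered Gaussian entries with the advised variance.
- Forward answers follow Lemma 4 ii), with $\beta,\nu,e$ replaced by $\tilde\beta,\tilde\nu$ and $b-\bar A\tilde x$.
- The new part of a backward answer is $P_V^\perp y$, where

$$y=\tilde\phi R_ix+g \tag{18}$$

and $g$ is a fresh standard Gaussian vector.

Replace any nonpositive advised variance by 1. Replace $\tilde\phi$ by 0 if the sum of $\tilde\phi^2$ in row block $i$ would exceed $m_i/n$. Neither replacement occurs on a $\mathbb P$-record before stopping.

We bound the divergence between the two joint laws of $x$ and the stopped record by the chain rule. The advice is deterministic under $\mathbb P$, given $x$ and the past. By Step 2 and concavity of the logarithm, it contributes at most $CT\log(en/(\sigma T))$. The vector $b$ contributes $O(1)$.

For a backward answer, let $a=\|R_ih\|^2/D\le1-\sigma^2$. By (15), its contribution is

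$$\tfrac12\big[(\phi-\tilde\phi)^2\|R_ih\|^2-a-\log(1-a)\big]\le C+\log(1/\sigma).$$

For a forward answer, (17) shows that the variances have relative error $O(1/n)$, which contributes $O(1)$. Since $\|e\|\le Cn$ and $\bar A=\bar AP_W$, the two means differ in norm by at most

$$\frac{\sigma^4}{n}\|e\|+\frac{|\chi|}{\sigma^2n}\|\bar A\|\,\sigma^4\sqrt T\le C\sigma^2\big(1+|\chi|\sqrt{T/n}\big).$$

By (17), this answer contributes at most $C(1+\chi^2T/n)$. Summing all terms gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le CT\log\frac{en}{\sigma T}. \tag{19}$$

*Step 4: Recovery fails under $\mathbb Q$.* Run this experiment without stopping, and record the full vectors (18). These are the only observations that depend on $x$. Their squared gains on column block $j$ sum to at most

$$\sum_i\rho_{ij}^2\frac{m_i}{n}=\frac{\mu_j}{n}=:t_j.$$

Add one more Gaussian observation of each block to make this sum exactly $t_j$. Let $Y_j$ be the gain-weighted sum of the observations of block $j$. By (F2), given $x$, the $Y_j$ are independent with laws $N(t_jx_j,t_jI)$. The likelihood of the whole record is proportional to

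$$\exp\sum_j\Big(\langle Y_j,x_j\rangle-\frac{t_j}2\|x_j\|^2\Big).$$

Consequently, the entries of $x$ are independent given the record. Their posterior variances are independent bounded random variables, and the sum of these variances has mean

$$\sum_j n_j\operatorname{mmse}(P_j)/t_j\ge(1+4\varepsilon)n.$$

By Hoeffding's inequality, the sum is at least $(1+3\varepsilon)n$ except with probability $e^{-cn}$. The final space $V$ is determined by the record and has dimension at most $T$. On this event, therefore,

$$\mathbb E_{\mathbb Q}\big[\|P_V^\perp x\|^2\mid\text{record}\big]\ge(1+3\varepsilon)n-TL^2\ge(1+2\varepsilon)n.$$

Applying (F4) to $\|P_V^\perp x\|$ gives $\mathbb Q(\mathrm{S1})\le Ce^{-cn}$.

By (F5) and (19), $\mathbb P(\mathrm{S1})\le C(T/n)\log(en/(\sigma T))$. Adding the probabilities of (S2) and (S3), and using $k\le T\le Ck$, proves the theorem. ■

### D. The Sharp Threshold

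Let $k^*(\delta)$ be the least $k$ for which some $k$-round algorithm achieves $\|\hat x-x\|\le\delta$ with probability at least $2/3$ for each $x\in\mathcal X$.

***Theorem 3:*** Suppose that Assumptions 1 and 2 hold and $n$ is sufficiently large.

i) If $\Lambda\le\Lambda_0<1$, then $k^*(\delta)\le C\log(1/\delta)$ for all $0<\delta\le1/2$. For $\delta\ge e^{-cn}$, the network (6) attains this bound.

ii) If $\Lambda\ge\Lambda_1>1$ and $\sigma>0$, then $k^*(\delta)\ge cn/\log(2/\sigma)$ for all $\delta\le c$.

iii) If $\sum_j\gamma_jn_j<m$, then $k^*(0)\le n$.

The constants depend only on $\alpha$, the $\gamma_j$, and $\Lambda_0$ or $\Lambda_1$.

*Proof:*

For iii): Querying coordinate vectors reveals $A$ in at most $n$ rounds. Fix $x\in\mathcal X$ and a set of fewer than $m$ columns. Almost surely, these columns are independent, and their span contains $b$ only if the set contains the support of $x$. Exhaustive search therefore recovers $x$.

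For i): Theorem 1 covers $\delta\ge e^{-cn}$. For smaller $\delta$, we have $n\le C\log(1/\delta)$. Part iii) then applies, because $\sum_j\gamma_jn_j\le\sum_jn_jM_j\le\Lambda m<m$.

For ii): By Lemma 1, choose compactly supported $P_j$ with $P_j(\{0\})>1-\gamma_j$ and

$$\operatorname{mmse}(P_j)\ge\frac{1+\Lambda_1}{2\Lambda_1}M_j.$$

Theorem 2 applies with $(1+\Lambda_1)/2$ in place of $\Lambda_1$. Its signal satisfies $x/(L\sqrt n)\in\mathcal X$ with probability $1-o(1)$. After rescaling, an algorithm with accuracy $\delta\le1/L$ on $\mathcal X$ achieves $\|\hat x-x\|^2\le n$ with probability at least $1/2$. Thus either $k>n$ or $(k/n)\log(en/(\sigma k))\ge c$. Both imply $k\ge cn/\log(2/\sigma)$. ■

## V. ILLUSTRATIVE EXAMPLES

The examples are evaluations of (3) under Assumptions 1 and 2. No simulations are reported.

### A. Uniform Mismatch

Let all correlations equal $\rho\in(0,1)$, and let the signal have at most $s=\gamma n$ nonzero entries. We may take $p=q=1$ in the analysis, because the sums in (6) can be split over any physical partition. The threshold is

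$$m^*=\frac{nM(\gamma)}{\rho^2}\sim\frac{2s\log(n/s)}{\rho^2}\qquad(\gamma\to0).$$

A correlation of $0.9$ thus costs about 23% more measurements, and the error still falls to $e^{-cn}$. If $s<m$ and $m$ is a fixed fraction below $m^*$, the signal remains identifiable, but recovery takes $\Theta(n)$ rounds.

### B. Transposes at Only Some Nodes

Let $N_B$ be the total number of entries in blocks with $\rho_{ij}>0$. Since $\sum_jn_j\mu_j\le N_B$, Cauchy–Schwarz gives

$$\Lambda N_B\ge\Big(\sum_jn_j\sqrt{M(\gamma_j)}\Big)^2.$$

For uniform sparsity, $\Lambda<1$ therefore requires more than $n^2M(\gamma)$ feedback weights. Additional measurements without feedback weights cannot replace them.

### C. Dense Linear Systems

For $\gamma=1$, Lemma 1 gives $M(1)=1$. A consistent overdetermined Gaussian system then has threshold $\rho^2m=n$. This is also where the limiting spectrum of the complex non-Hermitian Wishart ensemble reaches the origin [25]. Theorem 3 shows that no algorithm using $o(n)$ rounds can cross that point.

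*Remark 1:* Theorem 2 also bounds the error for a single known prior. Let $p=q=1$, fix $\rho<1$ and $m/n$, and let the entries be i.i.d. copies of a bounded variable $X$. Write $\mathcal E(t)$ for the minimum mean square error of $X$ given $\sqrt tX+g$. After rescaling, Theorem 2 shows that $o(n)$ rounds cannot reach error $\rho^2m/(nt)$ per coordinate whenever $t\,\mathcal E(t)>\rho^2m/n$. Equality in this condition is the fixed-point equation of Bayes-optimal AMP, with $m$ replaced by $\rho^2m$. In this model, the barrier of [15], [16] therefore extends to arbitrary algorithms with $o(n)$ rounds.

*Remark 2:* Theorem 2 needs some mismatch. With exact transposes and a finitely supported prior, one exactly known row of $A$ almost surely determines the signal. The mismatch may, however, be as small as $\sigma=n^{-100}$, and the bound is still $\Omega(n/\log n)$. The Gaussian assumption also matters: spatially coupled matrices allow message passing with fewer measurements [26].

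## VI. CONCLUSION

For proportional Gaussian block partitions with Gaussian mismatch in every block, the number $\Lambda$ in (3) separates dimension-free recovery from recovery that needs linearly many rounds. Below the threshold, the distributed network (6) converges geometrically to exponentially small error. Above it, no penalty, update rule or communication graph gives fast recovery. The bounds count matrix products, so they cover continuous-time networks through their discretizations. The critical case $\Lambda=1$, non-Gaussian mismatch, sublinear sparsity and the behavior of (6) beyond $cn$ rounds remain open.
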